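# Optimal Route Choice Strategies in Transit Networks with Non-Exponential Headways

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transit assignment model of Spiess, in which waiting times on different lines are independent and the traveler boards the first vehicle from a set of lines fixed in advance. The classical algorithm is exact for exponential headways. We give an algorithm that is exact whenever all headways have decreasing mean residual life, a class that contains the constant and Erlang distributions. On a network with $m$ links it needs $O(m\log m)$ operations and at most $m$ evaluations of the expected time at a stop. This is polynomial when each stop has only constant headways, or only Erlang headways with orders given in unary. If the waiting time distributions lie within a time scale factor $\kappa$ of this class, the same algorithm is within a factor $\min\{\kappa^3,2\kappa\}$ of the optimum. Exact solution is NP-hard for every fixed $\kappa>1$. Unless P = NP, no polynomial algorithm approximates the best acyclic strategy within $\kappa^{1-\eta}$ for all $\kappa$, for any fixed $\eta>0$.

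## 1. Introduction

This paper solves the optimal strategy problem for a large class of headway distributions. Spiess [13] formulated the problem for arbitrary distributions as a linear program of exponential size. He obtained an $O(m\log m)$ algorithm when waiting times are determined by combined frequencies (see also Spiess and Florian [14], Nguyen and Pallottino [12]). That assumption is exact for exponential headways, but only approximate for a line that runs at regular intervals.

The obstacle is the choice of attractive lines at one stop. Chriqui and Robillard [5] add lines in order of increasing travel time until the expected time stops improving. This is exact for exponential headways but not in general (Marguier [11]). For Erlang headways, Li, Chen and Nie [10] either enumerate all subsets of lines or use the greedy rule as a heuristic. We know of no earlier exact polynomial algorithm for constant or for Erlang headways.

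The closest positive result is due to Boyan and Mitzenmacher [3], who extend work of Datar and Ranade [6] to waiting times with increasing failure rate. We use the same monotonicity assumption. Their traveler, however, changes the set of acceptable lines while waiting, so their plans are not strategies in the sense of [13] and do not identify the best fixed set. Gentile, Nguyen and Pallottino [8] also change the choice set, by giving the traveler online information. Recent speed-ups of label-setting methods for paths [7] and additive hyperpaths [4] do not address the choice of lines.

Section 2 gives an example and Section 3 states the model. In Section 4 we prove that, for headways with decreasing mean residual life, some optimal set consists of all lines up to a travel time threshold. Section 5 turns this into an exact network algorithm (Propositions 7 and 8). Section 6 bounds its error for other distributions of finite irregularity (Proposition 10) and proves the hardness results (Propositions 11 and 12). Section 7 concludes.

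## 2. Strategies under Regular Service

Consider three lines from a stop to the destination. Each runs exactly every 60 minutes, and their phases are independent. The riding times are 10, 31 and 31 minutes.

| Attractive lines | Expected wait | Expected ride | Total |
|---|---|---|---|
| 1 | 30 | 10 | 40 |
| 1, 2 | 20 | 20.5 | 40.5 |
| 1, 2, 3 | 15 | 24 | 39 |

The greedy rule stops after line 1 and misses the optimum, because lines 2 and 3 are useful only together. If line 3 is removed, the algorithm of [13] accepts line 2, since $31<40$, although line 2 then lengthens the trip.

Both rules therefore fail. We shall see that their common ordering of the lines is nevertheless correct.

## 3. The Model

The network has node set $I$, a set $L$ of $m$ links, and a destination $r$ that can be reached from every node. No link leaves $r$. Link $l$ has travel time $t_l\ge0$ and ends at node $j(l)$. We write $L_i^-$ for the links entering $i$, and $q_i\ge0$ for the demand from $i\ne r$.

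A link either involves no waiting or is a *waiting link*. A waiting link has a random headway $Y_l$ with mean $1/f_l\in(0,\infty)$. For a passenger arriving at random, the waiting time has density

$$g_l(x)=f_l\,\mathrm{Prob}[Y_l>x],\qquad x\ge0. \tag{1}$$

Let $G_l$ be its distribution function and $\bar G_l=1-G_l$. Waiting times have finite means and are independent across links and visits. By (1), $G_l$ is concave and $G_l(x)>0$ for $x>0$.

For a set $S$ of waiting links put $\bar G_S=\prod_{l\in S}\bar G_l$, with $\bar G_\emptyset=1$. We abbreviate $S\cup\{l\}$ and $S\setminus\{l\}$ by $S+l$ and $S-l$. If $S\neq\emptyset$, the expected wait and the boarding probabilities are

$$W(S)=\int_0^\infty \bar G_S\,dx,\qquad P_l(S)=\int_0^\infty g_l\,\bar G_{S-l}\,dx,\qquad \sum_{l\in S}P_l(S)=1. \tag{2}$$

Let $K_i$ consist of the non-empty sets of waiting links leaving $i$ and of the single no-wait links leaving $i$. For the latter, $W=0$ and $P_l=1$. Any other set containing no-wait links is a mixture of these singletons and need not be considered.

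A *strategy* selects one set of $K_i$ at each node $i\neq r$. It is *feasible* if the selected links contain no cycle. The general linear program of [13] has a volume $v^S$ for every $S\in K_i$:

$$\text{Min}\quad \sum_l t_lv_l+\sum_S W(S)v^S \tag{P}$$

subject to

$$v_l=\sum_{S\ni l}P_l(S)v^S,\qquad \sum_{S\in K_i}v^S=q_i+\sum_{l\in L_i^-}v_l\quad(i\ne r),\qquad v^S\ge0 .$$

Each feasible strategy gives a solution of (P) whose cost is its total expected travel time. The program also admits mixtures of strategies and flows around cycles.

**Proposition 1:** Let $\rho\ge1$ and $u_r=0$. Suppose that

$$u_i\le\rho W(S)+\sum_{l\in S}P_l(S)\,(t_l+u_{j(l)}),\qquad S\in K_i,\ i\ne r. \tag{3}$$

Then every solution of (P) satisfies $\sum_i q_iu_i\le\sum_l t_lv_l+\rho\sum_S W(S)v^S$.

**Proof:** Multiply (3) by $v^S$ and add. The left side becomes $\sum_i q_iu_i+\sum_l u_{j(l)}v_l$, and the last sum also appears on the right. □

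## 4. Special Case of Decreasing Mean Residual Life

Call a waiting link *DMRL* if $E[Y_l-x\mid Y_l>x]$ is non-increasing on the interval $[0,b_l)$ where $\mathrm{Prob}[Y_l>x]>0$. By (1), this conditional mean is the reciprocal of the hazard rate of the waiting time,

$$h_l=g_l/\bar G_l .$$

Thus a link is DMRL exactly when $h_l$ is non-decreasing on $[0,b_l)$. Both $g_l$ and $\bar G_l$ vanish from $b_l$ on.

The class contains constant headways and all headways with increasing failure rate. Examples are the exponential, shifted exponential, Erlang, uniform and truncated normal distributions, and the gamma and Weibull distributions of shape at least 1 (see [1]).

In this section we fix a node and consider only its waiting links. Each has an arbitrary real cost $c_l$, which stands for the time remaining after boarding. We wish to minimize

$$T(S)=W(S)+\sum_{l\in S}P_l(S)c_l$$

over non-empty sets $S$. A *threshold set* is a non-empty set of the form $C(\theta)=\{l:c_l\le\theta\}$.

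We start with a classical single crossing argument (cf. [1]). All integrals are over $(0,\infty)$ unless limits are shown.

**Proposition 2:** Let $w$ be integrable, with $\int w\ge0$. Suppose that $w\ge0$ on $(0,\xi)$ and $w\le0$ on $(\xi,\infty)$, for some $\xi\in[0,\infty]$. If $R\ge0$ is non-increasing on $(0,\infty)$ and $Rw$ is integrable, then $\int Rw\ge0$.

**Proof:** If $\xi=\infty$, then $Rw\ge0$. If $\xi=0$, then $w=0$ almost everywhere. Otherwise $(R-R(\xi))w\ge0$, so $\int Rw\ge R(\xi)\int w\ge0$. □

The next statement is the key to the algorithm. If the slowest line of a set is worth keeping, then every line that is no slower is worth adding, whatever its frequency.

**Proposition 3:** Let $S$ consist of DMRL links, and let $k\in S$ have the largest cost in $S$, say $c_k=\theta$. Suppose that $S=\{k\}$ or $T(S)\le T(S-k)$. Then

(a) $T(S)\ge\theta$;

(b) $T(S+j)\le T(S)$ for every waiting link $j\notin S$ with $c_j\le\theta$.

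**Proof:** If $S=\{k\}$, then $T(S)=\theta+W(S)$ and $T(S+j)\le\theta+W(S+j)\le\theta+W(S)$. So assume that $A=S-k$ is not empty, and define the integrable function

$$\varphi=\bar G_A-\sum_{l\in A}(\theta-c_l)\,g_l\,\bar G_{A-l}.$$

It vanishes from $b=\min_{l\in A}b_l$ on. On $[0,b)$ we have

$$\varphi=\bar G_A\Big(1-\sum_{l\in A}(\theta-c_l)h_l\Big).$$

The bracket is non-increasing, because $\theta\ge c_l$ and each $h_l$ is non-decreasing. Hence $w=G_k\varphi$ has the sign pattern required in Proposition 2.

For any set $J$ of waiting links disjoint from $A$, (2) gives

$$T(A\cup J)-\theta=\int\bar G_J\,\varphi-\sum_{l\in J}(\theta-c_l)P_l(A\cup J). \tag{4}$$

Taking $J=\emptyset$ and $J=\{k\}$, we obtain

$$\int w=T(A)-T(S)\ge0,\qquad T(S)-\theta=\int\frac{\bar G_k}{G_k}\,w .$$

The ratio $\bar G_k/G_k$ is non-increasing, so Proposition 2 proves (a).

Next take $J=\{k,j\}$ in (4). Since $c_j\le\theta$,

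$$T(S)-T(S+j)\ \ge\ \int\bar G_k\,G_j\,\varphi=\int Rw,\qquad R(x)=\frac{G_j(x)}{x}\cdot\frac{x\,\bar G_k(x)}{G_k(x)} .$$

The first factor of $R$ is non-increasing, because $G_j$ is concave and $G_j(0)=0$. For the second factor, observe that on $[0,b_k)$

$$\frac{G_k(x)}{\bar G_k(x)}=\exp\Big(\int_0^xh_k\Big)-1 .$$

This function is convex and vanishes at 0, so its quotient by $x$ is non-decreasing. The second factor is therefore non-increasing on $(0,b_k)$, and it is zero afterwards. Proposition 2 gives $\int Rw\ge0$, which proves (b). □

**Proposition 4:** If all waiting links at the node are DMRL, then $T$ is minimized by a threshold set $C(\theta)$ with $\theta\le T(C(\theta))$.

**Proof:** Choose a minimizer $S$ with as many links as possible, and let $\theta$ be its largest cost. Proposition 3 applies. By (a), $\theta\le T(S)$. By (b), any link of $C(\theta)\setminus S$ would give a larger minimizer. Thus $S=C(\theta)$. □

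The algorithm needs only the following consequence. We state it with a parameter $\rho\geq 1$ for use in Section 6.

**Threshold property with factor $\rho$:** For all costs $c_l$, all non-empty sets $S$ of waiting links at the node, and all numbers

$$u>\rho W(S)+\sum_{l\in S}P_l(S)c_l, \tag{5}$$

there is a threshold set $C(\theta)$ with $\theta<u$ and $T(C(\theta))<u$.

By Proposition 4, a node whose waiting links are all DMRL has this property with $\rho=1$.

## 5. The Algorithm

We keep the two passes and the link order of Spiess [13], and change the update. Each node has a growing set $C_i$ of candidate links and, separately, the best set $A_i$ found so far. A link that does not help when it is examined remains a candidate.

**Part 1: Construct the Strategy**

1.1 Set $u_r:=0$, and $u_i:=\infty$, $C_i:=\emptyset$ for $i\ne r$. All links are unexamined.

1.2 If every link has been examined, go to Part 2. Otherwise select an unexamined link $l=(i,j)$ with the smallest key $u_j+t_l$. Mark it examined and record $c_l:=u_j+t_l$.

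1.3 If $c_l<u_i$, do the following.

- If $l$ is a no-wait link, set $S:=\{l\}$ and $z:=c_l$.
- If $l$ is a waiting link, set $C_i:=C_i+l$, $S:=C_i$ and $z:=\max\{c_l,T(C_i)\}$, using the recorded costs.
- If $z<u_i$, set $u_i:=z$ and $A_i:=S$.

1.4 Return to step 1.2.

**Part 2: Load the Network**

Process the nodes $i\ne r$ in reverse order of their last label change. Set $v^{A_i}:=q_i+\sum_{l\in L_i^-}v_l$, and $v_l:=P_l(A_i)v^{A_i}$ for $l\in A_i$. All other volumes are zero.

Let $\hat u$ denote the final labels. The first proposition holds for arbitrary distributions.

**Proposition 5:** The recorded costs are non-decreasing in the order of examination and satisfy $c_l=t_l+\hat u_{j(l)}$. The sets $A_i$ form a feasible strategy, whose expected travel time from node $i$ is at most $\hat u_i$.

**Proof:** Examining a link with a finite key leaves its tail with a finite label. Since $r$ can be reached from every node, each selected key is finite, and so is each final label.

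When $l$ is selected, all remaining keys are at least $c_l$. A label changed in step 1.3 receives a value $z\ge c_l$, so this remains true after the step. The recorded costs are therefore non-decreasing.

Let $l=(i,j)$. At its selection, $c_l\ge u_j$. A change of $u_j$ at this or a later step would require a key smaller than $u_j$, which is impossible. Thus $u_j$ is already final and $c_l=t_l+\hat u_j$.

If $l\in A_i$, it follows that the last change of $u_j$ precedes the last change of $u_i$; we count the initialization of $u_r$ as the first change. Hence the strategy has no cycle, and Part 2 follows a topological order. Finally, step 1.3 ensures

$$\hat u_i\ge W(A_i)+\sum_{l\in A_i}P_l(A_i)(t_l+\hat u_{j(l)}).$$

Induction in the order of the last changes gives the bound on the expected times. □

**Proposition 6:** If every node has the threshold property with factor $\rho$, then $\hat u$ satisfies (3).

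**Proof:** For a no-wait link $l$ leaving $i$, we have $u_i\le c_l$ after step 1.3, which gives (3).

Suppose that (3) fails for a set of waiting links at $i$. Apply the threshold property to the recorded costs, with $u=\hat u_i$. It gives a threshold set $C(\theta)$ with $\theta<\hat u_i$ and $T(C(\theta))<\hat u_i$.

Labels only decrease, so each link of $C(\theta)$ passes the test $c_l<u_i$ and enters $C_i$. These links are examined before all other waiting links leaving $i$. When the last of them enters, $C_i=C(\theta)$ and $z<\hat u_i$. The label then drops below its final value, a contradiction. □

**Proposition 7:** If all waiting links are DMRL, the algorithm returns a feasible strategy whose volumes are optimal for (P), for every demand. The label $\hat u_i$ is the minimum expected travel time from $i$.

**Proof:** By Proposition 5, the computed solution costs at most $\sum_iq_i\hat u_i$. By Propositions 4, 6 and 1 with $\rho=1$, every solution of (P) costs at least that much. A unit demand at $i$ gives the statement about $\hat u_i$. □

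We now count operations.

**Proposition 8:** The algorithm uses $O(m\log m)$ operations, at most $m$ evaluations of $T$, and one evaluation of the boarding probabilities at each node.

Suppose further that at each node the headways are all constant or all Erlang. Let $Q_i$ be the number of waiting links leaving $i$ in the first case, and the sum of their Erlang orders in the second. Then the total number of arithmetic operations and comparisons is

$$O\Big(m\log m+\sum_iQ_i^2\Big).$$

For rational data, with Erlang orders in unary, the algorithm runs in polynomial time in the bit model.

**Proof:** Keep one heap. It contains the unreleased nodes $j$, with key $u_j$, and the unexamined links entering released nodes.

If the minimum is a node $j$, every unexamined link has key at least $u_j$. As in Proposition 5, $u_j$ is then final. We release $j$ and insert its incoming links. If the minimum is a link, it is a valid choice in step 1.2, since a link entering an unreleased node $j$ has key at least $u_j$.

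There are $O(m)$ heap operations. Each $A_i$ is stored as a single link or as the length of an initial segment of $C_i$. This proves the first statement. Appendix A proves the others. □

With at most $\Delta$ constant-headway lines at each stop, the bound is $O(m\log m+m\Delta)$. With exponential headways each evaluation of $T$ takes constant time, and we recover the $O(m\log m)$ bound of [13].

## 6. Model Extensions

Bunching can destroy the DMRL property. We measure the departure from it as follows. A waiting link has *irregularity at most* $\kappa\ge1$ if there is a waiting time distribution $G_l^\circ$ of a DMRL link such that

$$G_l^\circ(x/\kappa)\le G_l(x)\le G_l^\circ(x),\qquad x\ge0. \tag{6}$$

The case $\kappa=1$ is the DMRL class.

If headways never exceed $b$, concavity gives $\min\{1,x/b\}\le G_l(x)\le\min\{1,f_lx\}$. The irregularity is then at most $bf_l$, the ratio of the largest to the mean headway. For heavy-tailed headways no finite $\kappa$ need exist, and we then claim no guarantee.

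The reference distributions $G_l^\circ$ are used only in the analysis. Quantities computed from them carry the mark $^\circ$.

**Proposition 9:** A node whose waiting links have irregularity at most $\kappa$ has the threshold property with factor $\kappa^3$, and also with factor $2\kappa$.

**Proof:** Put $a_l=\max\{u-c_l,0\}$. Then (5) implies

$$\rho W(S)<\sum_{l\in S}P_l(S)a_l. \tag{7}$$

It suffices to find a threshold set $C=C(\theta)$ with $\theta<u$ and $W(C)<\sum_{l\in C}P_l(C)a_l$, because this sum equals $u-\sum_{l\in C}P_l(C)c_l$.

For any set $B$ of waiting links and $l\in B$, let $Z$ be the first arrival time among $B-l$, with $Z=\infty$ if $B=\{l\}$. Then

$$P_l(B)=E\,G_l(Z),\qquad W(B)=E\int_0^Z\bar G_l . \tag{8}$$

*The factor $\rho=\kappa^3$.* By (6), $Z$ lies between $Z^\circ$ and $\kappa Z^\circ$ in the stochastic order. Concavity gives $G_l^\circ(\kappa x)\le\kappa G_l^\circ(x)$. Consequently

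$$P_l(B)\le E\,G_l^\circ(\kappa Z^\circ)\le\kappa P_l^\circ(B),\qquad P_l(B)\ge E\,G_l^\circ(Z^\circ/\kappa)\ge P_l^\circ(B)/\kappa .$$

From (2) and (6) we also have $W^\circ(B)\le W(B)\le\kappa W^\circ(B)$. Hence (7) yields

$$\kappa^2W^\circ(S)<\sum_{l\in S}P_l^\circ(S)a_l .$$

Apply Proposition 4 to the reference distributions with costs $-a_l/\kappa^2$. For these costs $T^\circ(S)<0$. So there is a set $C=\{l:-a_l/\kappa^2\le\theta'\}$ with $\theta'\le T^\circ(C)<0$. In terms of the original costs, $C=C(\theta)$ with $\theta=u+\kappa^2\theta'<u$. Moreover,

$$W(C)\le\kappa W^\circ(C)<\frac1\kappa\sum_{l\in C}P_l^\circ(C)a_l\le\sum_{l\in C}P_l(C)a_l .$$

*The factor $\rho=2\kappa$.* Put $\gamma_l=g_l^\circ(0)$. Since $h_l^\circ$ is non-decreasing, $g_l^\circ\ge\gamma_l\bar G_l^\circ$. For $y\in(0,\infty]$ it follows that

$$\int_0^y\bar G_l\le\kappa\int_0^{y/\kappa}\bar G_l^\circ\le\frac{\kappa}{\gamma_l}G_l^\circ(y/\kappa)\le\frac\kappa{\gamma_l}G_l(y).$$

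On the other hand, $G_l(x)\le G_l^\circ(x)\le\gamma_lx$. So $y'=G_l(y)/\gamma_l$ is at most $y$, and

$$\int_0^y\bar G_l\ge\int_0^{y'}(1-\gamma_lx)\,dx\ge\frac{G_l(y)}{2\gamma_l}.$$

Taking expectations in (8) gives

$$\frac{\gamma_l}{\kappa}\,W(B)\le P_l(B)\le2\gamma_lW(B). \tag{9}$$

Let $C=\{l:c_l<u\}$. By (7) and the right side of (9), $\sum_{l\in C}\gamma_la_l>\kappa$. Thus $C$ is non-empty, and it is a threshold set with $\theta<u$. The left side of (9) now gives $\sum_{l\in C}P_l(C)a_l>W(C)$. □

**Proposition 10:** Let all waiting links have irregularity at most $\kappa$, and put $\rho=\min\{\kappa^3,2\kappa\}$. The algorithm of Section 5 returns a feasible strategy whose total expected time is at most

$$\sum_lt_lv_l+\rho\sum_SW(S)v^S$$

for every solution $v$ of (P). In particular, it is within a factor $\rho$ of the optimum.

**Proof:** Combine Propositions 5, 9, 6 and 1. □

The algorithm does not need to know $\kappa$. The factor does not depend on the size of the network or on the number of transfers, and it multiplies only the waiting time.

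We next show that neither the restriction to $\kappa=1$ in Proposition 7 nor the nearly linear loss in Proposition 10 can be removed. Both constructions use waiting times that are mixtures of two exponentials. Such a density is decreasing, so it has the form (1), with $\mathrm{Prob}[Y_l>x]=g_l(x)/g_l(0)$.

**Proposition 11:** For every fixed $\kappa>1$, finding an optimal strategy is NP-hard. This holds with one stop, one link of irregularity at most $\kappa$, and exponential headways on all other links.

**Proof:** We reduce from Subset Sum [9]: given positive integers $s_1,\dots,s_d$ and $s$, decide whether some subset of the $s_l$ sums to $s$. Fix a rational $\lambda\in(1,\kappa]$ and put

$$\sigma=\frac{\lambda-1}{(\lambda+1)^2+4\lambda},\qquad c=1-4\sigma>0 .$$

Then $c\lambda-1=\sigma(\lambda+1)^2$.

All links lead directly to $r$. Link 0 has travel time 0 and $\bar G_0(x)=(e^{-x}+e^{-\lambda x})/2$. It satisfies (6) with $G_0^\circ(x)=1-e^{-\lambda x}$. For $l=1,\dots,d$, link $l$ has travel time $c$ and exponential headways with frequency $s_l/s$.

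A set without link 0 costs more than $c$. Let $S$ contain link 0, and let $F$ be the total frequency of its other links. Then

$$T(S)-c=\int e^{-Fx}(\bar G_0-cg_0)\,dx=\frac\sigma2\left(\frac4{1+F}-\frac{(\lambda+1)^2}{\lambda+F}\right).$$

The derivative in $F$ has the sign of $(\lambda+1)(1+F)-2(\lambda+F)=(\lambda-1)(F-1)$. The unique minimum over $F\ge0$ is therefore at $F=1$, with value $-\sigma(\lambda-1)/2<0$. An optimal set attains this value exactly when the Subset Sum instance has a solution. □

For the last result we use a theorem of Björklund, Husfeldt and Khanna [2]. Unless P = NP, the longest path in an $N$-vertex digraph cannot be approximated in polynomial time within $N^{1-\varepsilon}$, for any fixed $\varepsilon>0$, even if the digraph has a Hamiltonian cycle.

**Proposition 12:** Fix $\eta\in(0,1)$. Consider networks whose waiting times are mixtures of at most two exponentials, given together with an irregularity bound $\kappa$. Unless P = NP, no polynomial algorithm always finds a feasible strategy within a factor $\kappa^{1-\eta}$ of the best feasible strategy.

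**Proof:** Take a Hamiltonian digraph with $N$ vertices, and put $M=2^N$. Make each arc a link with exponential headways of frequency 1. Add $r$ and, from each vertex, an *exit link* to $r$ with

$$\bar G(x)=\tfrac34e^{-4x}+\tfrac14e^{-x/M}.$$

All travel times are zero, and there is a unit demand at one vertex $o$. The reference distribution $1-e^{-4x}$ shows that the irregularity is at most $\kappa=4M$.

Consider a Hamiltonian path starting at $o$. At each vertex select the exit link and the next arc of the path, and at the last vertex select only the exit link. At every vertex but the last, the expected wait is at most 1, and the arc is taken with probability at most $\frac34\cdot\frac15+\frac14<\frac12$. At the last vertex the expected wait is at most $M$. This feasible strategy costs at most $2+2^{-(N-1)}M=4$.

Now take any feasible strategy. Suppose that its longest path of original arcs starting at a vertex $i$ has $p$ vertices. We claim that the expected time from $i$ is at least $8^{-p}M$.

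If $p=1$, only the exit link is selected at $i$, and the expected wait exceeds $M/4$. If $p>1$, an original arc is selected. Some original arc is then taken with probability at least $\frac14\cdot\frac1{1+1/M}\ge\frac18$. The claim follows by induction.

A strategy within the factor $\kappa^{1-\eta}$ must therefore satisfy, at $o$,

$$2^{N-3p}\le4\cdot2^{(N+2)(1-\eta)},\qquad\text{hence}\qquad p\ge(\eta N-4)/3 .$$

The strategy is acyclic, so its longest path can be found in polynomial time. For large $N$ this approximates the longest path of the digraph within a constant factor, contrary to [2]. □

The same construction shows that (P) can be a strict relaxation of the problem over feasible strategies. Let the digraph be a cycle and take $M=8^{N+1}$. Every feasible strategy then costs at least 8, whereas selecting both links at every vertex costs at most 2. The equivalence of the two formulations, stated for general distributions in [13, Proposition 1], thus needs an assumption if strategies are to be acyclic. By Proposition 7, DMRL headways are sufficient.

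## 7. Conclusions

Optimal strategies with independent waiting times can be computed exactly, without enumerating subsets of lines, for all headways with decreasing mean residual life. Two facts are responsible. The waiting time distribution of every line is concave, and the odds of arrival of a DMRL line are convex. Together they make the ordering of Chriqui and Robillard correct, although their stopping rule is not.

For finite irregularity $\kappa$, the same algorithm has ratio $\min\{\kappa^3,2\kappa\}$, and the exponent 1 for large $\kappa$ cannot be lowered unless P = NP. We have not determined the best ratio for $\kappa$ close to 1. The lower bound of Proposition 12 also relies on the requirement that strategies be acyclic, and we leave open the approximability of (P) itself.

## Appendix A. Evaluation for Constant and Erlang Headways

At a node with candidate set $C$, keep the two functions

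$$\Phi=\bar G_C,\qquad \Psi=\sum_{l\in C}c_l\,g_l\,\bar G_{C-l},$$

starting from $\Phi=1$ and $\Psi=0$. By (2), $T(C)=\int(\Phi+\Psi)$. Adding link $l$ amounts to the simultaneous update

$$(\Phi,\Psi):=(\Phi\,\bar G_l,\ \Psi\,\bar G_l+c_l\,g_l\,\Phi).$$

For a constant headway, $g_l=f_l$ and $\bar G_l=1-f_lx$ on $[0,1/f_l)$. Thus $\Phi$ and $\Psi$ are polynomials of degree at most $Q_i$ up to the smallest headway in $C$, and they vanish afterwards. An update and an integration take $O(Q_i)$ operations.

For an Erlang headway of order $\nu_l$, put $\mu_l=\nu_lf_l$. Then

$$g_l=f_l\,e^{-\mu_lx}\sum_{s<\nu_l}\frac{(\mu_lx)^s}{s!},\qquad \bar G_l=e^{-\mu_lx}\sum_{s<\nu_l}\Big(1-\frac s{\nu_l}\Big)\frac{(\mu_lx)^s}{s!}.$$

Thus $\Phi$ and $\Psi$ are polynomials of degree at most $Q_i$ multiplied by $e^{-\mu x}$, where $\mu=\sum_{l\in C}\mu_l$. An update takes $O(\nu_lQ_i)$ operations. Integration takes $O(Q_i)$ operations, using $\int x^se^{-\mu x}dx=s!/\mu^{s+1}$. If all orders are 1, the polynomials are constants.

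For Part 2, recompute $\Phi$ for $A_i$ and use $P_l(A_i)=\int g_l\,\Phi/\bar G_l$ over the support of $\Phi$. The quotient is an exact polynomial division, within the same bound per link. The total at node $i$ is $O(Q_i^2)$.

Finally, let the data be rational and the orders unary. These formulas show that every $W(S)$ and $P_l(S)$ is a rational number of polynomial length. By Propositions 5 and 7, the final labels solve a triangular linear system whose coefficients are formed from these numbers and the travel times. They therefore have polynomial length, and so do the recorded costs and the volumes. Every tentative label and every coefficient of $\Psi$ is an affine function of recorded costs with coefficients of polynomial length. This completes the proof of Proposition 8.
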